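# Two Rounds Suffice for Private Vertical Federated Learning Exactly When the Loss Is Analytic

Claude

*Autonomous unpublished manuscript*

## Abstract

HDP-VFL trains a generalized linear model (GLM) on vertically partitioned data by exchanging noisy intermediate results in every iteration. This spares it the Taylor approximation used by encrypted training. We ask whether the repeated interaction can be dropped as well. For smooth convex losses, we prove that a bounded number of differentially private rounds gives polynomially small excess risk at every clipping radius if and only if the loss is real-analytic. When the Taylor series converges beyond the clipped range, two rounds give excess risk $O(\sqrt{\log(1/\delta)}/(\epsilon\sqrt n))$ in every dimension. This covers least squares, Poisson regression, and logistic regression at the radii used by HDP-VFL. For least squares and logistic regression, one round cannot beat $(n\epsilon^2)^{-1/3}$. For the Huber and $\ell_2$-SVM losses, any polynomial rate requires $\Omega(\log n/\log\log n)$ rounds, regardless of message length and computation.

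## 1 Introduction

In vertical federated learning (VFL), an active party holds the labels and some features of $n$ individuals, and a passive party holds their remaining features. Training under additively homomorphic encryption replaces the loss by a Taylor polynomial [2]. Wang et al. [1] proposed HDP-VFL, which keeps the true loss and protects each intermediate result (IR) by differential privacy (DP). Their framework treats the logistic, least square, Poisson, Huber and $\ell_2$-SVM losses alike.

An IR describes the data only at the current weights, so the parties must talk again after each update. A polynomial loss, in contrast, is determined at all weights by a fixed list of moments. This suggests that interaction is what pays for the absence of a Taylor expansion. We show that this is true of every private protocol, and that it separates the losses listed above.

We make three contributions. First, when the Taylor series converges beyond the clipped range, two rounds reach the dimension-free $n^{-1/2}$ rate of non-private learning, while one round can fail to. Second, for a loss that is not analytic, no bounded number of rounds gives any polynomial rate. Third, for strongly convex, piecewise quadratic losses with a breakpoint, we locate the required number of rounds between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

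## 2 Related Works

**Interaction in private VFL:** McGregor et al. [5] proved lower bounds for two-party DP by viewing the data, given the transcript, as a weak random source. We borrow this viewpoint. Chakraborty et al. [4] studied interactive and non-interactive estimation of one correlation. The closest work is by Auddy et al. [3], who show for linear regression that interactive gradient updates reduce the dependence on dimension from quadratic to linear. Our Theorem 4 is a dimension-free counterpart of their non-interactive bound. Unlike these works, we treat general losses, use two rounds in total with no assumption on the design beyond bounded norms, and prove lower bounds that depend on the number of rounds.

**Interaction in local DP:** Smith et al. [6] asked whether locally private learning needs interaction. Zheng et al. [7] used polynomial approximation to fit smooth GLMs in one round. Dagan and Feldman [8] proved exponential one-round lower bounds for certain convex linear models. Those bounds do not apply here, because a party may process all its records jointly. Our hard instance combines masked parities [9] with pointer chasing [10]. The new steps are to realize such a chain inside a GLM with a prescribed loss, and to eliminate rounds under two-party DP.

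**Dimension reduction:** We use polynomial feature maps as in [11], random projection for private GLMs as in [12], and the randomized range-finding argument of [13].

## 3 Preliminaries

**Vertical Federated Learning.** Party $A$ holds $(x_i^A,y_i)$ and party $B$ holds $x_i^B$, for $i\le n$, with $\|x_i^A\|,\|x_i^B\|\le1$. The records are i.i.d. For a loss $\ell(\theta,y)$ and $w=(w^A,w^B)$, let
$$\mathcal L(w)=\mathbb E\,\ell(\langle x,w\rangle,y),\qquad \mathcal W_k=\{w:\|w^A\|,\|w^B\|\le k\},$$
and let $\mathcal L_n$ be the empirical risk. On $\mathcal W_k$, the natural parameter $\theta=\langle x,w\rangle$ lies in $[-2k,2k]$.

**Protocols.** In each *round*, both parties simultaneously send a message of any length. A message is a randomized function of the sender's data and the earlier transcript, which includes any public coins. At the end, each party computes its block of $\widehat w$ from its own data and the transcript.

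**Definition 1 (Privacy).** A protocol is $(\epsilon,\delta)$-*private* if its transcript is $(\epsilon,\delta)$-DP under replacement of one record of one party.

The weights are then jointly differentially private, so this is the hybrid guarantee considered in [1].

**Definition 2 (Excess risk).** A protocol *has excess risk $\alpha$* if, in every dimension and for every distribution, $\mathcal L(\widehat w)\le\min_{\mathcal W_k}\mathcal L+\alpha$ with probability at least $0.9$. As in [12], $\widehat w$ need not lie in $\mathcal W_k$.

Throughout, $\epsilon\le1$ and $\delta\le1/2$. For the upper bounds, put
$$\mu=\frac{\epsilon}{2\sqrt{\log(1/\delta)}},\qquad m=\lceil\mu\sqrt n\rceil .$$

**Gaussian Mechanism.** Say that a Gaussian release with $\ell_2$-sensitivity $\Delta$ and standard deviation $\sigma$ *costs* $\Delta^2/\sigma^2$. Adaptively chosen releases of total cost at most $\mu^2$ are $(\epsilon,\delta)$-DP [14].

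## 4 The Two-Round Protocol

### 4.1 Algorithms

A polynomial loss is a sum of products of an $A$-term and a $B$-term. We therefore let each party $P$ hold vectors $\phi_i^P\in\mathbb R^{D_P}$ of norm at most one, and estimate
$$E(f^A,f^B)=\frac1n\sum_i\langle\phi_i^A,f^A\rangle\langle\phi_i^B,f^B\rangle$$
for many pairs $(f^A,f^B)$ at once. Below, $\bar P$ is the other party, $\mathrm{clip}_r$ is projection onto the ball of radius $r$, and all $Z,W,W'$ have independent standard Gaussian entries.

**Algorithm 1.** Each party $P$ performs the following steps.

1. Draw a public $m\times D_P$ matrix $S^P$ with $\mathcal N(0,1/m)$ entries. Put $u_i^P=\mathrm{clip}_2(S^P\phi_i^P)$ and $v_i^P=(\phi_i^P,u_i^P)$.
2. *Round 1.* Send $\tilde u_i^P=u_i^P+\frac8\mu Z_i^P$ for all $i$, together with
$$G^P=\frac1n\sum_iu_i^P(v_i^P)^{\rm T}+\frac{24}{n\mu}W^P.$$
3. *Round 2.* With $b=\max_i\|\tilde u_i^{\bar P}\|$, send
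$$H^P=\frac1n\sum_i\tilde u_i^{\bar P}(v_i^P)^{\rm T}+\frac{12b}{n\mu}W'^P.$$

The estimate is computed from the transcript. For each party, split $G=(G_1,G_2)$ according to $v=(\phi,u)$. Let $\tilde\Sigma=(G_2+G_2^{\rm T})/2$ have orthonormal eigenvectors $e_1,\dots,e_m$, in decreasing order of eigenvalue. Put
$$q=(\tilde\Sigma+I/m)^{-1}G_1f,\qquad q_j=\langle q,e_j\rangle,\qquad q_{\le j}=\sum_{l\le j}q_le_l,$$
$$\widehat E(f^A,f^B)=\sum_{j=1}^m\Big[q_j^A\,(e_j^A)^{\rm T}H^B\,(f^B,-q^B_{\le j-1})+q_j^B\,(e_j^B)^{\rm T}H^A\,(f^A,-q^A_{\le j})\Big].$$

The purpose of this formula is that the noise in one party's $j$-th principal component multiplies only the other party's residual after about $j$ components. That residual has mean square $O(1/j)$, which keeps the dimension out of the error.

For learning, the parties project their features to dimension $m$, apply Algorithm 1 to tensor powers of the projected features, and minimize the resulting estimate of $\mathcal L_n$.

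### 4.2 Examples

The table summarizes Section 5 for bounded labels.

| Loss | Result |
|---|---|
| Least square, Poisson, logistic with $k<\pi/2$ | Excess risk $O(1/m)$ in two rounds |
| Logistic with any $k$ | $m^{-\Omega(1)}$ in two rounds; $\tilde O(1/m)$ in $O(\log n)$ rounds |
| $\ell_2$-SVM with $k>1$; Huber with a breakpoint in $(-k,k)$ | $n^{-\Omega(1)}$ needs $\Omega(\log n/\log\log n)$ rounds |
| Asymmetric least square | The same lower bound; $\tilde O(1/m)$ in $O(\log n)$ rounds |

The experiments of [1] use the logistic loss with $k\le1$, which falls in the first row.

## 5 Theoretical Analyses

***Properties of the loss.*** Each $\ell(\cdot,y)$ is convex and $\beta$-smooth on $\mathbb R$, with $|\ell(0,y)|,|\ell'(0,y)|\le\beta$. The Poisson loss is continued affinely outside a large interval. Constants $c,C$, and those hidden in $\lesssim$, may depend on $\ell$ and $k$ but never on the dimension. The upper bounds assume $m\ge C_0\log n$ for a large constant $C_0$.

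All proofs are deferred to Appendix B.

### 5.1 Privacy Guarantees

**Theorem 1 (DP).** Algorithm 1 costs each party at most $3\mu^2/4$. In particular, it is $(\epsilon,\delta)$-private.

### 5.2 Utility Analyses

**Lemma 1 (Bilinear forms).** Let $\mathcal F^P$ be a subset of the unit ball of $\mathbb R^{D_P}$ such that $\mathbb E\sup_{f\in\mathcal F^P}\|Wf\|\lesssim\sqrt m$ for a standard Gaussian $m\times D_P$ matrix $W$. With probability at least $0.95$,
$$\sup_{\mathcal F^A\times\mathcal F^B}|\widehat E-E|\lesssim1/m.$$

**Lemma 2 (Polynomial losses).** Suppose each party has at most $m$ features. For a polynomial $\sum_pc_p(y)\theta^p$, put
$$\bar c_p=\sup_y|c_p(y)|,\qquad M=\sum_p(p+1)^{12}\bar c_p(2k)^p.$$
With probability at least $0.95$, one run of Algorithm 1 gives the empirical risk of this polynomial at all $w\in\mathcal W_k$, with error $\lesssim M/m$.

**Theorem 2 (Two rounds).** Suppose that, near $[-2k,2k]$, the functions $\ell(\cdot,y)$ agree with uniformly bounded holomorphic functions on a complex neighborhood $U$ of that interval.

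(a) If $U$ contains a disk about $0$ of radius greater than $2k$, then a two-round $(\epsilon,\delta)$-private protocol has excess risk
$$O\Big(\frac{\sqrt{\log(1/\delta)}}{\epsilon\sqrt n}\Big).$$

(b) For any $U$, a two-round $(\epsilon,\delta)$-private protocol has excess risk $O(m^{-c})$.

For least squares, the factor $n^{-1/2}$ cannot be improved even without privacy [15].

**Theorem 3 (Logarithmically many rounds).** Suppose every $\ell(\cdot,y)$ is $\gamma$-strongly convex on a fixed open interval containing $[-2k,2k]$. Then an $(\epsilon,\delta)$-private protocol with $O(\log n)$ rounds has excess risk $\mathrm{polylog}(n)/m$.

### 5.3 Lower Bounds

**Theorem 4 (One round).** For the least square or logistic loss and $\delta\le1/n$, no one-round $(\epsilon,\delta)$-private protocol has excess risk below $c\min\{1,(n\epsilon^2)^{-1/3}\}$.

From now on, assume that the labels can pull in both directions: some $y_+,y_-$ satisfy $\ell'(0,y_+)<0<\ell'(0,y_-)$. Fix a label $y_0$ and a point $\theta_0\in(-k,k)$, and put $h=\ell'(\cdot,y_0)$. For even $p$ and uniform $z\in\{\pm1\}^p$, define the normalized $p$-th difference
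$$D(p,\eta)=\max_{|\theta-\theta_0|\le\eta,\ 0\le t\le\eta/p}\Big|\mathbb E\Big[z_1\cdots z_p\;h\Big(\theta+t\sum_lz_l\Big)\Big]\Big| .$$

**Lemma 3 (Round lower bound).** For every sufficiently small $\eta>0$ there is $c>0$ with the following property. Let $2^R\le n/50$, let $p\ge8\log_2n$ be even, and put $D=D(p,\eta/\sqrt{R+1})$. No $R$-round $(1,n^{-2})$-private protocol has excess risk below $(cD^2/p)^{R+3}$.

**Lemma 4 (Differences).** If $h$ is not real-analytic at $\theta_0$, then $\limsup_pD(p,\eta)^{1/p}=1$ for every $\eta>0$. If $h$ is piecewise linear near $\theta_0$ and changes slope there, then $D(p,\eta)\gtrsim\eta/p^2$ for all small $\eta$.

**Theorem 5 (Non-analytic losses).** Consider $(1,n^{-2})$-private protocols.

(a) Suppose $h$ is not real-analytic at $\theta_0$. For every $R$ and every $a>0$, there are infinitely many $n$ for which no $R$-round protocol has excess risk $n^{-a}$.

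(b) Suppose $h$ is piecewise linear near $\theta_0$ and changes slope there. For $1\le R\le\log_2(n/50)$, no $R$-round protocol has excess risk $(\log n)^{-CR}$. Hence excess risk $n^{-\Omega(1)}$ requires $\Omega(\log n/\log\log n)$ rounds.

Theorems 2(b) and 5(a) together give the characterization.

**Corollary 1.** Let the label set be finite, fix $\epsilon\in(0,1]$, and take $\delta=n^{-2}$. The following are equivalent.

1. Every $\ell(\cdot,y)$ is real-analytic on $\mathbb R$.
2. For every $k$, two rounds give excess risk $n^{-\Omega(1)}$.
3. For every $k$, some bounded number of rounds gives excess risk $n^{-\Omega(1)}$.

## 6 Conclusions

Private VFL can avoid repeated interaction precisely for losses that have local Taylor expansions. Several limitations remain. Our two-round protocol is not computationally efficient in general, since its messages can have length $n^{O(\log n)}$. In high dimension its output may have norm above $k$. For fixed $k$, Theorem 5 does not cover singular points with $k\le|\theta_0|\le2k$. Finally, we have no matching upper bound for the Huber and $\ell_2$-SVM losses, which are not strongly convex.

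## Broader Impact

This work is theoretical. It indicates that organizations able to exchange data only a few times should prefer analytic losses. The lower bounds concern information-theoretic privacy and do not restrict cryptographic protocols.

## References

[1] C. Wang, J. Liang, M. Huang, B. Bai, K. Bai, H. Li. Hybrid differentially private federated learning on vertically partitioned data. arXiv:2009.02763, 2020.

[2] S. Hardy et al. Private federated learning on vertically partitioned data via entity resolution and additively homomorphic encryption. arXiv:1711.10677, 2017.

[3] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

[4] A. Chakraborty, A. Auddy, T. T. Cai. When data can't meet: Estimating correlation across privacy barriers. NeurIPS, 2025.

[5] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

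[6] A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? IEEE S&P, 2017.

[7] K. Zheng, W. Mou, L. Wang. Collect at once, use effectively: Making non-interactive locally private learning possible. ICML, 2017.

[8] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.

[9] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS, 2008.

[10] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.

[11] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.

[12] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.

[13] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

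[14] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

[15] O. Shamir. The sample complexity of learning linear predictors with the squared loss. JMLR, 2015.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] R. Latała. Some estimates of norms of random matrices. Proc. AMS, 2005.

[18] S. Berhanu, P. Cordaro, J. Hounie. *An Introduction to Involutive Structures*, Chapter V. Cambridge University Press, 2008.

## Appendix A: Auxiliary Properties

**Property 1 (Chevet and Gordon [16]).** Let $W$ be a standard Gaussian matrix with $m$ rows, and let $g$ be a standard Gaussian vector. For a bounded set $K$,
$$\mathbb E\sup_{x\in K}\|Wx\|\lesssim\sqrt m\sup_{x\in K}\|x\|+\mathbb E\sup_{x\in K}\langle g,x\rangle.$$
In particular, $\mathbb E\|WT\|\lesssim\sqrt m\|T\|+\|T\|_F$. If $W$ has at most $m/4$ columns, its least singular value is at least $\sqrt m/4$ with probability $1-O(e^{-cm})$.

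**Property 2 (Latała [17]).** A matrix $X$ with independent $\mathcal N(0,s_{jl}^2)$ entries satisfies
$$\mathbb E\|X\|\lesssim\max_j\Big(\sum_ls_{jl}^2\Big)^{1/2}+\max_l\Big(\sum_js_{jl}^2\Big)^{1/2}+\Big(\sum_{j,l}s_{jl}^4\Big)^{1/4}.$$

**Property 3 (Bros–Iagolnitzer criterion [18]).** Let $h$ be continuous with compact support, and let $a>0$. Suppose that, uniformly for $\theta$ near $\theta_0$,
$$\int h(x)e^{i\lambda(\theta-x)-a|\lambda|(\theta-x)^2}dx=O(e^{-c|\lambda|})\quad\text{as }|\lambda|\to\infty.$$
Then $h$ is real-analytic at $\theta_0$. The usual statement has $a=1$, and rescaling gives every $a$.

**Property 4 (Posterior of one record).** Let $\zeta$ be uniform on a finite set and independent of $Y$. Let $\Pi$ be generated from $(\zeta,Y)$ by a mechanism that is $(\epsilon,\delta)$-DP in $\zeta$. Let $g$ be the density, relative to uniform, of $\zeta$ given some function of $(\Pi,Y)$. Then $g=g_1+g_2$, where $e^{-\epsilon}\le g_1\le e^\epsilon$, $\|g_2\|_1\le2$ and $\mathbb E\|g_2\|_1\le2\delta$.

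*Proof.* The joint law of $\zeta$ and the observation is $(\epsilon,\delta)$-indistinguishable from the product of their marginals, and $g$ is the likelihood ratio. So $(g-e^\epsilon)_+$ and $(e^{-\epsilon}-g)_+$ each have mean at most $\delta$ under the product law. Take $g_1$ to be $g$ truncated to $[e^{-\epsilon},e^\epsilon]$. ∎

## Appendix B: Proofs of Results in the Main Text

### B.1 Proof of Theorem 1 [DP]

We have $\|u_i\|\le2$ and $\|v_i\|\le3$. Given the earlier transcript, the three releases have sensitivities at most $4$, $12/n$ and $6b/n$. Each therefore costs at most $\mu^2/4$. With the other party's data fixed, that party's messages are post-processing. ∎

### B.2 Proof of Lemma 1 [Bilinear forms]

We use a fixed number of bounds in expectation. By Markov's inequality, they hold together with probability $0.96$ after enlarging the constants. Since $m\ge C_0\log n$, with probability $0.99$ no $u_i$ is clipped, $b\lesssim\sqrt m/\mu$, and the singular value bound below holds. Padding with zeros, assume $D_P\ge m$. Steps 1 and 2 apply to each party.

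**Step 1: the sketch represents every $f$.** Let $\Gamma=\frac1n\sum_i\phi_i\phi_i^{\rm T}$. Let the columns of $V$ be its top $\lfloor m/4\rfloor$ eigenvectors, and let $\Gamma_\perp$ be the part of $\Gamma$ orthogonal to them. Then $\|\Gamma_\perp\|\le4/m$ and $\operatorname{tr}\Gamma_\perp\le1$. By Property 1, $SV$ has least singular value at least $1/4$, and $\|S\Gamma_\perp^{1/2}\|\lesssim m^{-1/2}$.

For $\|f\|\le1$, choose $\bar q$ with $(SV)^{\rm T}\bar q=V^{\rm T}f$ and $\|\bar q\|\le4$. The vector $f-S^{\rm T}\bar q$ is orthogonal to $V$, so $\|\Gamma^{1/2}(f-S^{\rm T}\bar q)\|\lesssim m^{-1/2}$.

Put $\Sigma=S\Gamma S^{\rm T}$. The vector $q^\circ=(\Sigma+I/m)^{-1}S\Gamma f$ minimizes $\|\Gamma^{1/2}(f-S^{\rm T}q)\|^2+\|q\|^2/m$. Comparison with $\bar q$ shows that $\|q^\circ\|\lesssim1$, and that the linear map
$$T:f\mapsto n^{-1/2}\big(\langle\phi_i,f\rangle-\langle u_i,q^\circ\rangle\big)_{i\le n}$$
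has $\|T\|\lesssim m^{-1/2}$. Each row of $T$ has norm $\lesssim n^{-1/2}$, so $\|T\|_F\lesssim1$.

**Step 2: the noise in $G$.** Its standard deviation is $\lesssim m^{-2}$. Hence
$$\|\tilde\Sigma-\Sigma\|+\sup_{f\in\mathcal F}\|(G_1-S\Gamma)f\|\lesssim m^{-3/2},$$
and the left side is at most $1/(2m)$ because $m$ is large. Thus $\Lambda=\tilde\Sigma+I/m$ satisfies $\Lambda\succeq\Sigma+I/(2m)$ and $\operatorname{tr}\Lambda\le6$. Its eigenvalues therefore obey $\lambda_l\le6/l$. Moreover,
$$q-q^\circ=\Lambda^{-1}\big[(G_1-S\Gamma)f-(\tilde\Sigma-\Sigma)q^\circ\big]$$
has norm $\lesssim m^{-1/2}$, uniformly on $\mathcal F$. In particular, $\|q\|\lesssim1$.

**Step 3: telescoping.** Let $r_{j,i}=\langle\phi_i,f\rangle-\langle u_i,q_{\le j}\rangle$. For every record,
$$r_0^Ar_0^B-r_m^Ar_m^B=\sum_j\big[(r^A_{j-1}-r^A_j)r^B_{j-1}+(r^B_{j-1}-r^B_j)r^A_j\big].$$
Since $r_{j-1,i}-r_{j,i}=q_j\langle u_i,e_j\rangle$, setting $Z$ and $W'$ to zero gives $\widehat E=E-\frac1n\sum_ir^A_{m,i}r^B_{m,i}$. The last term is $\lesssim1/m$ by Steps 1 and 2 and Cauchy–Schwarz.

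**Step 4: the noise $Z$.** Work in the bases $e^A,e^B$, which are independent of $Z$. Let $\mathbf Z$ have rows $Z_i^A$, and let $U$ have rows $u_i^B/\sqrt n$. For party $B$,
$$r_{j-1,i}=\sqrt n\,(Tf)_i+\langle u_i,q^\circ-q\rangle+\sum_{l\ge j}q_l\langle u_i,e_l\rangle.$$
So $Z^A$ contributes
$$\frac8{\mu\sqrt n}\,(q^A)^{\rm T}\Big[\mathbf Z^{\rm T}Tf^B+\mathbf Z^{\rm T}U(q^{\circ B}-q^B)+Xq^B\Big],$$
where $X$ keeps the entries $(j,l)$ of $\mathbf Z^{\rm T}U$ with $j\le l$. Property 1 gives $\|\mathbf Z^{\rm T}T\|\lesssim1$ and $\|\mathbf Z^{\rm T}U\|\lesssim\sqrt m$, so the first two terms in brackets are bounded.

The rows of $\mathbf Z^{\rm T}U$ are independent $\mathcal N(0,\Sigma)$. By Jensen's inequality, adding independent $\mathcal N(0,\Lambda-\Sigma)$ rows before truncating can only increase $\mathbb E\|X\|$. The entries then become independent, with variances $\lambda_l\mathbf 1\{j\le l\}$. We have $\sum_l\lambda_l\le6$, $l\lambda_l\le6$ and $\sum_ll\lambda_l^2\le36$. Property 2 gives $\mathbb E\|X\|\lesssim1$.

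The contribution of $Z^A$ is therefore $\lesssim1/m$. The argument for $Z^B$ is the same, with $j<l$.

**Step 5: the noise $W'$.** Its standard deviation is $\lesssim m^{-3/2}$. It multiplies terms $q^{\rm T}W'_1f$ and bilinear forms of a triangular standard Gaussian $m\times m$ matrix. Both are $\lesssim\sqrt m$ uniformly, the former by hypothesis and the latter by Property 2. ∎

### B.3 Proof of Lemma 2 [Polynomial losses]

Index blocks by pairs $(a,b)$ with $\bar c_{a+b}>0$. Put $\kappa_{ab}=1/(2(a+1)(b+1))$, so that $\sum\kappa_{ab}^2<1$. Define
$$\phi^A=\bigoplus_{a,b}\kappa_{ab}\frac{c_{a+b}(y)}{\bar c_{a+b}}(x^A)^{\otimes a},\qquad\phi^B=\bigoplus_{a,b}\kappa_{ab}(x^B)^{\otimes b}.$$
Let $f^A_{ab}=\kappa_{ab}^2(w^A/k)^{\otimes a}$ and $f^B_{ab}=\kappa_{ab}^2(w^B/k)^{\otimes b}$, both placed in block $(a,b)$. Let $\mathcal F^P$ collect these vectors over all $(a,b)$ and all $w\in\mathcal W_k$.

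The map $w\mapsto w^{\otimes a}$ is $a$-Lipschitz on the unit ball. Property 1, the Sudakov–Fernique inequality and Gaussian concentration give
$$\mathbb E\sup_{\|w\|\le1}\|Ww^{\otimes a}\|^2\lesssim(a+1)^2m.$$
Summing with weights $\kappa_{ab}^4$ verifies the hypothesis of Lemma 1. By the binomial theorem, the empirical risk equals
$$\sum_{a,b}\binom{a+b}{a}k^{a+b}\,\bar c_{a+b}\,\kappa_{ab}^{-6}\,E(f^A_{ab},f^B_{ab}).$$
These coefficients sum to at most $64M$. Replacing $E$ by $\widehat E$ proves the claim. ∎

### B.4 Proof of Theorem 2 [Two rounds]

**At most $m$ features per party.** In case (a), truncate the Taylor series at degree $O(\log n)$. By Cauchy's estimates, the error is at most $1/n$ and $M\lesssim1$.

In case (b), truncate the Chebyshev series on $[-2k,2k]$ at degree $p_0$. The error is $\lesssim e^{-cp_0}$ by Bernstein's theorem. The absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$, so $M\lesssim4^{p_0}$. Take $p_0=\lfloor\frac12\log_4m\rfloor$.

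Lemma 2 now estimates $\mathcal L_n$ uniformly on $\mathcal W_k$ at the claimed rate. The Rademacher bound for Lipschitz linear models gives $\mathbb E\sup_{\mathcal W_k}|\mathcal L_n-\mathcal L|\lesssim n^{-1/2}$. The parties output a common minimizer of the estimate over $\mathcal W_k$.

**Arbitrary dimension.** Choose $\xi>0$ so that the hypothesis also holds for $k'=(1+\xi)^2k$. Let $\Phi$ be public and block diagonal, where each block $\Phi^P$ has $m$ rows and $\mathcal N(0,1/m)$ entries. Run the preceding protocol with radius $k'$ on the features $\mathrm{clip}_1(\Phi^Px^P/(1+\xi))$. If it returns $\hat u$, output $\widehat w=\Phi^{\rm T}\hat u/(1+\xi)$.

A fixed $x$ is clipped with probability $O(e^{-cm})$, and $\ell$ grows at most quadratically. So the largest change that clipping causes in the risk of any $u\in\mathcal W_{k'}$ has expectation $O(e^{-cm})$.

It remains to find a good competitor. Let $w^*$ minimize $\mathcal L$ on $\mathcal W_k$, and put $g=\nabla\mathcal L(w^*)$. Let $w^\circ=w^*-C_1m^{-1/2}g/\|g\|$, or $w^\circ=w^*$ if $g=0$. With probability $1-O(e^{-cm})$, the vector $(1+\xi)\Phi w^\circ$ lies in $\mathcal W_{k'}$. By smoothness,
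$$\mathcal L(\Phi^{\rm T}\Phi w^\circ)-\mathcal L(w^*)\le-\frac{C_1\|g\|}{\sqrt m}+\langle g,(\Phi^{\rm T}\Phi-I)w^\circ\rangle+\frac\beta2\,\mathbb E_x\langle x,\Phi^{\rm T}\Phi w^\circ-w^*\rangle^2 .$$
For fixed vectors, $\mathbb E\langle a,(\Phi^{\rm T}\Phi-I)b\rangle^2\le2\|a\|^2\|b\|^2/m$. So for large $C_1$, with probability $0.99$ the first two terms have a nonpositive sum and the third is $\lesssim1/m$. With large enough constants, the failure probabilities total at most $0.1$. ∎

### B.5 Proof of Theorem 3 [Logarithmically many rounds]

By the reduction in B.4, it suffices to minimize $\mathcal L_n$ over $\mathcal W_k$ with at most $m$ features per party. First apply Lemma 2 to $\theta^2$. This gives an estimate $\widehat Q$ of $Q(w)=\frac1n\sum_i\langle x_i,w\rangle^2$ with error $O(1/m)$ on $\mathcal W_{2k}$.

Extend $\ell'(\cdot,y)$ from $[-2k,2k]$ by reflection to a periodic Lipschitz function $\sum_ja_j(y)e^{ij\omega\theta}$. Parseval's identity gives $\sum_j(1+j^2)|a_j(y)|^2\lesssim1$. For local IRs $\theta^P=\langle x^P,w^P\rangle$, the vectors
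$$U=\big(\sqrt{1+j^2}\,a_j(y)e^{ij\omega\theta^A}\big)_{|j|\le n},\qquad V=\big(e^{-ij\omega\theta^B}/\sqrt{1+j^2}\big)_{|j|\le n}$$
have bounded norms. Their real inner product is $\ell'(\theta^A+\theta^B,y)+O(n^{-1/2})$.

Starting from $w_0=0$, run $T=\lceil(\beta/\gamma)\log n\rceil$ iterations of two rounds each. At the public point $w_t$, the parties first exchange Gaussian perturbations $\tilde U_i,\tilde V_i$. They then release Gaussian perturbations of the averages of $\mathrm{clip}(\langle U_i,\tilde V_i\rangle)x_i^A$ and $\mathrm{clip}(\langle\tilde U_i,V_i\rangle)x_i^B$, with clipping at $C\sqrt{T\log n}/\mu$. Give each release cost $\mu^2/(8T)$. Together with Theorem 1, each party's total cost is at most $\mu^2$.

Gaussian tail bounds show that, with probability $1-1/n$, nothing is clipped and every gradient estimate $\hat g_t$ has error at most $\alpha=\mathrm{polylog}(n)/m$. Up to logarithms, the first round contributes $1/(\mu\sqrt n)$ and the second contributes $\sqrt m/(n\mu^2)$.

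Let $w_{t+1}$ minimize $\langle\hat g_t,w-w_t\rangle+\frac\beta2\widehat Q(w-w_t)$ over $\mathcal W_k$. Compare it with $w_t+\frac\gamma\beta(w^*-w_t)$, where $w^*$ minimizes $\mathcal L_n$ on $\mathcal W_k$. Smoothness gives
$$\mathcal L_n(w_{t+1})\le\mathcal L_n(w_t)+\frac\gamma\beta\Big[\langle\nabla\mathcal L_n(w_t),w^*-w_t\rangle+\frac\gamma2Q(w^*-w_t)\Big]+O(\alpha).$$
By strong convexity, the bracket is at most $\mathcal L_n(w^*)-\mathcal L_n(w_t)$. After $T$ iterations the gap is $O(\alpha)$. ∎

### B.6 Proof of Theorem 4 [One round]

Take $d=\lceil C(1+(n\epsilon^2)^{1/3})\rceil$ and $a=\min\{1,k/2\}$. Draw a uniform secret $s\in\{\pm1\}^d$. Each record uses independent uniform $z,\zeta\in\{\pm1\}^d$. Set
$$x^A=\frac z{\sqrt d},\qquad x^B=\frac{z+\zeta}{2\sqrt d},\qquad w^*=\frac a{\sqrt d}(-s,2s).$$
Then $\langle x,w^*\rangle=a\langle s,\zeta\rangle/d$. Let $y\in\{\pm1\}$ have conditional mean $F_s(\zeta)=\psi(a\langle s,\zeta\rangle/d)$. Here $\psi(\theta)=\theta$ for least squares, and $\psi(\theta)=\tanh(\theta/2)$ for the logistic loss. Thus $w^*\in\mathcal W_k$ is a global minimizer of $\mathcal L$.

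Party $A$ generates its output from the labels and from $O$, which consists of all the $z_i$, the public coins and $B$'s message. The joint law of $O$ and the $\zeta_i$ does not depend on $s$. Let $g^{(i)}$ be the posterior density of $\zeta_i$ given $(O,\zeta_{-i})$. Compare the labels with independent uniform signs. The chain rule for relative entropy and Jensen's inequality give
$$I(s;O,y)\le\sum_i\mathbb E\big(\mathbb E[y_i\mid s,O,y_{<i}]\big)^2\le\sum_i\mathbb E\langle F_s,g^{(i)}\rangle^2,$$
where the inner product is in $L^2$ of the uniform measure.

The function $F_s$ has mean zero, and its Fourier coefficients have absolute value at most $1/d$. Averaging over $s$ removes all cross terms between coefficients. By Property 4,
$$I(s;O,y)\le2n(e^\epsilon-1)^2/d^2+8n\delta\le d/32$$
for large $C$. A Hamming ball of radius $d/4$ has measure at most $e^{-d/8}$. By Fano's inequality, with probability at least $1/2$ the signs of $-\widehat w^A$ miss $s$ in at least $d/4$ places.

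In that event $\|\widehat w^A-w^{*A}\|^2\ge a^2/4$. The Rademacher sum $\Delta=\langle x,\widehat w-w^*\rangle$ then has variance at least $a^2/(8d)$. Both losses are strongly convex on $[-2,2]$, so the excess risk is $\gtrsim\mathbb E\min\{\Delta^2,1\}$. This is $\gtrsim1/d$ by the Paley–Zygmund inequality. ∎

### B.7 Proof of Lemma 3 [Round lower bound]

We plant a chain of secrets, each of which unlocks the next. The minimizer depends on the last secret, but each round advances only one link.

**Step 1: the planted weights.** Fix $k_0\in(|\theta_0|,k)$. Choose $\lambda>0$ and then $\eta$ so small that
$$\Big(\frac{|\theta_0|+2\eta}{k_0}\Big)^2+2\lambda^2\le1,\qquad\frac{\eta^2}{\lambda^2}\le\min\{1,k^2-k_0^2\},$$
and such that $\ell'(\cdot,y_+)\le-c_0$ and $\ell'(\cdot,y_-)\ge c_0$ on $[-\lambda k,\lambda k]$ for some $c_0>0$.

Assume $D>0$, and let $(\theta,t)$ attain it. Conditioning on all but one sign yields a point $\theta_1$ with $|\theta_1-\theta_0|\le2\eta$ and
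$$h(\theta_1+t)-h(\theta_1-t)\ge2D.\tag{1}$$
Put $H=\max_{[-2k,2k]}|h|$, and for a small constant $c_1$ put
$$\tau=t\sqrt p/\lambda\le1,\qquad a=\min\{\lambda,D/(4\beta)\},\qquad\kappa=c_1D^2/p.$$

Each party has a block of $p$ coordinates at each level $j=0,\dots,R$. Party $A$ also has an *intercept* coordinate, and a single coordinate at level $R+1$. Let $S_0\subset[p]$ be a fixed set of size $p/2$. The secrets are independent uniform sets $S_1,\dots,S_R\subset[p]$ of size $p/2$, and a uniform sign $\sigma$.

Define $w^*$ to be $k_0$ at the intercept, $\tau\mathbf 1_{S_j}$ on both blocks of level $j$, and $\sigma\tau$ at level $R+1$. Since $tp\le\eta/\sqrt{R+1}$, we have $w^*\in\mathcal W_k$.

**Step 2: the distribution.** There are three kinds of records. Unspecified features are zero, and $\chi_S(z)=\prod_{l\in S}z_l$.

- *Stage $j$*, for $0\le j\le R$, has probability $\kappa^{j+1}$ and label $y_0$. Choose a target $e$ uniformly among the $n_j\le2p$ coordinates of level $j+1$. Draw $z^A,z^B\in\{\pm1\}^p$ and a sign $s$ with density
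$$1+\rho_j\,(w_e^*/\tau)\,s\,\chi_{S_j}(z^A)\chi_{S_j}(z^B)$$
relative to uniform. The features are $\theta/k_0$ at the intercept, $\lambda z^P/\sqrt p$ on $P$'s block of level $j$, and $as$ at $e$.
- *Closing records* have probability $\kappa^{R+2}$ and label $y_0$. The features are $\theta_1/k_0$ at the intercept, and $\lambda$ times a uniform sign at level $R+1$.
- *Opening records* have the remaining probability, which is at least $1/2$. They have feature $\lambda$ at one coordinate, chosen uniformly from level $0$ and the intercept. The label is $y_+$ or $y_-$, with probabilities that depend on that coordinate.

A record's *tag* is its kind, stage and chosen coordinate. All features satisfy the norm constraints.

**Step 3: making $w^*$ optimal.** We choose $\rho_R,\dots,\rho_0$ in turn, and then the opening labels, so that $\nabla\mathcal L(w^*)=0$. None of these choices will depend on the secrets.

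Let $e$ have level $j+1$. It occurs only as a target in stage $j$ and in the next stage, where the closing records count as stage $R+1$. If $w_e^*=0$, then in both places its feature has a uniform sign independent of $\langle x,w^*\rangle$. So $\partial_e\mathcal L(w^*)=0$.

Otherwise $w_e^*=\omega\tau$ with $\omega=\pm1$. Substituting $s\to\omega s$ gives
$$\partial_e\mathcal L(w^*)=\omega\Big[\frac{\kappa^{j+1}a}{n_j}(J_0+\rho_jJ_1)+b_{j+1}\Big].$$
Here, for uniform $z\in\{\pm1\}^p$, a uniform sign $s$, and $\Theta=\theta+t\sum_lz_l+a\tau s$,
$$J_0=\mathbb E[s\,h(\Theta)],\qquad J_1=\mathbb E[z_1\cdots z_p\,h(\Theta)].$$
The term $\omega b_{j+1}$ comes from the next stage, so $|b_{j+1}|\le\kappa^{j+2}H$.

The number $b_{j+1}$ depends on neither $e$ nor the secrets. Indeed, the $p$ signs entering a stage's parity are exchangeable, the number of targets with nonzero weight is fixed, and $\sigma$ can be absorbed into the sign of the feature at level $R+1$.

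Since $h$ is $\beta$-Lipschitz, $|J_0|\le D/4$ and $|J_1|\ge3D/4$. The bracket therefore vanishes for some $\rho_j$ with
$$|\rho_j|\le\frac{D/4+2p\kappa H/a}{3D/4}\le1,$$
provided $c_1$ is small.

At level $0$ and at the intercept, the non-opening records contribute at most $2\kappa H$ to each partial derivative. By the same symmetries, these contributions do not depend on the secrets. The opening labels can supply any amount up to $\lambda c_0/(4p+2)$ in either direction, so they can cancel them.

Thus $w^*$ is a global minimizer, and the excess risk is an expected Bregman divergence. For a $\beta$-smooth convex loss, the divergence between $x$ and $x'$ is at least $(h(x)-h(x'))^2/(2\beta)$.

Let $\hat\theta$ be the prediction of $\widehat w$ on the closing record with positive sign. It depends only on $\widehat w^A$, and the prediction of $w^*$ there is $\theta_1+\sigma t\sqrt p$. Guess $\sigma$ according to which of $h(\theta_1\pm t\sqrt p)$ is nearer to $h(\hat\theta)$. By (1) and the monotonicity of $h$, a wrong guess implies
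$$\mathcal L(\widehat w)-\mathcal L(w^*)\ge\kappa^{R+2}D^2/(4\beta).\tag{2}$$

**Step 4: one link per round.** Let $Q_r$ be the experiment in which $\rho_j$ is replaced by $0$ for all $j\ge r$. The true experiment is $Q_{R+1}$. For $r\le R$, the data under $Q_r$ depend on the secrets only through $S_1,\dots,S_r$.

Let $\Pi_r$ be the transcript after $r$ rounds, and let $X^P$ be $P$'s data. Let $\Delta_r$ be the largest total variation distance, over $P$ and $r'\ge r$, between the laws of
$$(\text{secrets},\ \text{tags},\ X^P,\ \Pi_r)$$
under $Q_{r'}$ and $Q_r$. Each party's own signs are uniform, so $\Delta_0=0$. We claim that for $r<R$,
$$\Delta_{r+1}\le2\Delta_r+5/n.\tag{3}$$

Fix $r'\ge r+1$, and let $I$ be the set of records in stages $r+1,\dots,R$. For $i\in I$ in stage $j$, let $\zeta_i^P$ be the string of signs held by $P$. Let $B_i^P=\chi_{S_j}(z_i^P)$, multiplied by $s_i$ if $P$ owns the target. The likelihood ratio of $Q_{r'}$ to $Q_{r+1}$ is
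$$\prod_{i\in I}(1+\varrho_iB_i^AB_i^B)=2^{|I|}K(B^A,B^B),$$
where the tags and secrets determine $\varrho_i\in[-1,1]$. The matrix $K$ is doubly stochastic.

Let $\mathcal G$ consist of the secrets, the tags, all records outside $I$, and $\Pi_{r+1}$. The likelihood of a transcript is a product of one factor for each party. Densities exist because the inputs take finitely many values. Hence, under $Q_{r+1}$, the two parties' strings in $I$ are independent given $\mathcal G$.

Party $P$'s factor does not involve the other party's last message. So the posterior of $P$'s strings depends only on
$$T^P=(\text{tags},\ P\text{'s records outside }I,\ \Pi_r,\ P\text{'s message in round }r+1).$$
The same function of $T^P$ gives the posterior under $Q_r$. Let $\nu^P$ be the resulting law of $B^P$, and let $d^P$ be its total variation distance from uniform. Then $d^P\in[0,1]$ is a function of $T^P$ and the secrets.

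The likelihood ratio of $(\mathcal G,X^A)$ is $2^{|I|}(K\nu^B)(B^A)$. The distance between its two laws is therefore
$$\mathbb E_{Q_{r+1}}\big(1-2^{|I|}(K\nu^B)(B^A)\big)_+\le\mathbb E_{Q_{r+1}}[d^A+d^B].$$
To see the inequality, replace $\nu^A$ by the uniform law, at cost $d^A$. What remains is the distance of $K\nu^B$ from uniform, which is at most $d^B$. The same bound holds for $(\mathcal G,X^B)$.

The variable $T^P$ is generated from the tags, $X^P$ and $\Pi_r$ by a fixed kernel. Hence
$$\mathbb E_{Q_{r+1}}d^P\le\Delta_r+\mathbb E_{Q_r}d^P.$$
Under $Q_r$, revealing the bits one at a time and applying Jensen's inequality gives
$$\mathbb E\,d^P\le\frac12\,\mathbb E\sum_{i\in I}\big|\mathbb E[B_i^P\mid T^P,\zeta^P_{-i},\text{secrets}]\big|.$$
For $i$ in stage $j$, the inner expectation is a Fourier coefficient of the posterior density $g$ of $\zeta_i^P$, and $S_j$ selects which coefficient. Under $Q_r$, the set $S_j$ is independent of $g$, and it is uniform over at least $2^{p/2}$ sets. Given the tags, $\zeta_i^P$ is uniform and independent of the other data, so Property 4 applies.

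By Parseval's identity, each summand has mean at most $e\,2^{-p/4}+2\delta\le5/n^2$. This proves (3).

It follows that $\Delta_R\le5\cdot2^R/n\le0.1$. Under $Q_R$, party $A$'s view is independent of $\sigma$. So in the true experiment its guess is wrong with probability at least $0.4$. For some fixed choice of the secrets, (2) then holds with probability at least $0.4$, which proves the lemma. ∎

### B.8 Proof of Lemma 4 [Differences]

**A change of slope.** Near $\theta_0$, the function $h(\theta_0+x)$ is an affine function plus $J|x|$, with $J\ne0$. The affine part contributes nothing to $D$. Averaging first over the last two signs gives
$$\Big|\mathbb E\Big[z_1\cdots z_p\Big|\sum_lz_l\Big|\Big]\Big|=\mathbb P(z_1+\dots+z_{p-2}=0)\ge1/p.$$
Taking $\theta=\theta_0$ and $t=\eta/p$ yields $D(p,\eta)\ge|J|\eta/p^2$.

**The general case.** Since $D(p,\eta)$ is bounded, the limit superior is at most $1$. Suppose it is smaller, so that $D(p,\eta)\le e^{-cp}$ for all large even $p$. We show that $h$ is analytic at $\theta_0$.

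Multiply $h$ by a continuous, compactly supported cutoff equal to $1$ on $[\theta_0-2\eta,\theta_0+2\eta]$. This does not change $D$. For large $\lambda$, put $t=\pi/(2\lambda)$, and let $p$ be the largest even integer at most $\eta/t$. The function
$$h_p(x)=\mathbb E\Big[z_1\cdots z_p\,h\Big(x+t\sum_lz_l\Big)\Big]$$
is uniformly bounded and supported in a fixed compact set. It is $O(e^{-c\lambda})$ for $|x-\theta_0|\le\eta$. Its Fourier transform satisfies $\hat h_p(\lambda+u)=\pm\cos^p(tu)\,\hat h(\lambda+u)$.

Up to a factor of order $\sqrt\lambda$, the integral in Property 3 with $a=1/(16\eta)$ equals
$$\int\hat h(\lambda+u)\,e^{-4\eta u^2/\lambda}\,e^{i(\lambda+u)\theta}\,du.$$
Since $\hat h$ is bounded, the range $|u|>\lambda/4$ contributes $O(e^{-c\lambda})$. The rest equals $\pm\int h_p(x)e^{i\lambda(\theta-x)}Q(\theta-x)\,dx$, where
$$Q(x)=\int_{-\lambda/4}^{\lambda/4}\frac{e^{-4\eta u^2/\lambda+iux}}{\cos^p(tu)}\,du.$$

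For complex $|v|\le\pi/4$ we have $|\cos v|\ge e^{-|v|^2}$. Also $pt^2\le2\eta/\lambda$. So at $u=u_1+iu_2$ with $|u|\le\lambda/2$, the integrand has modulus at most
$$\exp\big(-2\eta u_1^2/\lambda+6\eta u_2^2/\lambda-u_2x\big).$$
In particular, $|Q|\le\lambda$ everywhere.

For $|x|\ge\eta/2$, move the contour to the other three sides of the rectangle of signed height $\operatorname{sign}(x)\lambda/24$. There the exponent is at most $-2\eta u_1^2/\lambda-\eta|u_2|/4\le-\eta\lambda/96$. Hence $Q(x)=O(e^{-c\lambda})$.

If $|\theta-\theta_0|\le\eta/2$, then for every $x$, either $h_p(x)$ or $Q(\theta-x)$ is exponentially small. So the whole integral is $O(e^{-c\lambda})$. Negative $\lambda$ follow by conjugation. By Property 3, $h$ is analytic at $\theta_0$. ∎

### B.9 Proof of Theorem 5 [Non-analytic losses]

(a) Fix $R$. By Lemma 4, $D(p,\eta/\sqrt{R+1})=e^{-o(p)}$ along an infinite sequence of even $p$. Take $n=\lfloor2^{p/8}\rfloor$. The bound in Lemma 3 is then $n^{-o(1)}$.

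(b) Let $p$ be the least even integer at least $8\log_2n$. Since $R\le\log_2n$, Lemma 4 gives $D\gtrsim(\log n)^{-5/2}$. The bound in Lemma 3 then exceeds $(\log n)^{-CR}$ for a suitable $C$. ∎
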